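# Main regions of a bilevel pricing model and the volume of the flow polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** In the strategic pricing model of Marcotte, Savard and Zhu, the fare space splits into regions, and in their airline example a single 'main region' contains an optimal solution. We ask whether this is a coincidence, and how many main regions a network has. We consider one market on an acyclic network, with distinct flight durations, a positive value-of-time density and fares unrestricted in sign. If the competition offers a flight of its own, an optimum always lies in the closure of a main region. If the legs of the competition contain no undirected cycle, the least number of main regions, over all durations, is the normalized volume of the flow polytope. On a complete network, this is a product of Catalan numbers. Under the same assumption, the minimum is attained exactly when leg flows determine flight flows independently of the density, and exactly when the network has no 'twisted' Wheatstone bridge. Finally, with $n$ nodes, no parallel legs and $q\le n^2/32$ priced legs, the worst-case number of regions is $2^{\Theta(q\log^2 n)}$.

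**Keywords:** Pricing, Revenue management, Bilevel programming, Flow polytopes, Parametric shortest paths

---

## 1. Introduction

When travellers differ in their value of time, a fare schedule divides a market into segments, each served by one flight. Marcotte, Savard and Zhu (2009) built a bilevel pricing model on this observation, extending the taxation model of Labbé, Marcotte and Savard (1998). They partition the fare space according to the set of flights sold, and maximize revenue one region at a time. Their Montreal – Shanghai example has seven regions, and the one they call *main*, where every flight carries flow, already achieves the optimal revenue. They also report that searches started where almost all flows are positive tend to end at good solutions.

In this paper, we ask whether main regions always suffice, and how many there are. On a general network it may be impossible to sell all flights at once, so we call a region main when demand in it responds to every change in relative flight fares. For one market on an acyclic network, under the assumptions of Section 2, we obtain four results.

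- If some flight avoids the leader's legs, the closures of the main regions contain an optimal solution.
- If the leader can set all relative fares that leg prices can express, there are at least as many main regions as the normalized volume of the flow polytope. Every network has durations that attain this bound.
- In the same setting, equality is characterized by one forbidden configuration. It holds precisely when flight flows can be recovered from leg flows without knowing the value-of-time distribution.
- On networks without parallel legs, the worst-case number of regions is determined up to a constant factor in the exponent.

The lower level problem is a bicriterion assignment problem (Dial 1979, Leurent 1993, Aguirre, Kleywegt and Monteiro 2026). At *one* fare vector, the largest number of flights sold is $n^{\Theta(\log n)}$ (Gusfield 1980, Carstensen 1983, Gajjar and Radhakrishnan 2019), and it is linear on series-parallel networks (Correa et al. 2017). We count instead the entire segmentations that arise as fares vary. These are truncated versions of the coherent monotone paths of Billera and Sturmfels (1992). Optimizing fares for a fixed assignment goes back to Labbé et al. (1998), and Bui, Carvalho and Neto (2024) use the followers' concave value function to restrict the search when there are finitely many followers.

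On the polyhedral side, we use the pulling triangulations of Stanley (1980) and a volume formula of Zeilberger (1999). Our notion of compatible flights resembles the coherence relation of Danilov, Karzanov and Koshevoy (2012), but is defined by durations instead of local orderings of the legs. Berggren et al. (2026) study links between their triangulations and pulling. To our knowledge, the connection between market structures and volume is new, as is the characterization of equality.

Section 2 sets up the model and Section 3 reduces the pricing problem to the main regions. Sections 4, 5 and 6 treat the volume bound, the case of equality and the worst case. Section 7 gives two examples.

## 2. The pricing model and its regions

In the Montreal – Shanghai market, Air Canada sets fares $T_{MV}$ and $T_{VS}$ on its two legs through Vancouver. A traveller with value of time (VOT) $\alpha$ chooses among three flights, with generalized costs

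$$1320+36\alpha,\qquad T_{MV}+720+26\alpha,\qquad T_{MV}+T_{VS}+18\alpha .$$

When the second flight is not sold, demand depends only on the sum of the two fares. When all three are sold, it responds to every fare change. This is the distinction that we generalize, with the following notation.

| Symbol | Meaning |
|---|---|
| $(N,A)$ | acyclic network with origin $s$ and destination $t$; parallel legs are allowed |
| $K$ | set of flights ($s$–$t$ paths), identified with their incidence vectors |
| $A_1,\ A_2$ | legs of the leader and of the competition |
| $T=(T_1,T_2)$ | fares, with $T_2$ fixed and $T_1$ ranging over $\mathbb R^{A_1}$ |
| $C$ | vector of leg durations |
| $G(p)$ | duration of a flight or partial path $p$ |
| $p[u,v]$ | part of $p$ between nodes $u$ and $v$ |
| $\pi p$ | restriction of the vector $p$ to $A_1$ |
| $P$ | flow polytope, i.e., the convex hull of $K$ |

Every node and leg lies on some flight, so $P$ has dimension $d=|A|-|N|+1$. Units are chosen so that the demand and the maximal VOT equal one. The signs of the durations play no role, since adding node potentials makes them positive without affecting any comparison. The following is assumed throughout.

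**Assumption H₀**

(i) Distinct flights have distinct durations.

(ii) The VOT density $\psi$ is positive on $(0,1)$ and zero outside $[0,1]$.

By (i), distinct partial paths with the same endpoints also have distinct durations.

A customer of VOT $\alpha$ minimizes $\langle T+\alpha C,p\rangle$ over $K$. A flight is *strongly undominated*, or *sold*, if it is optimal on a subinterval of $[0,1]$ of positive length. Let $\mathcal{SU}(T_1)$ be the set of such flights. A sold flight is the unique optimum for some $\alpha\in(0,1)$, so it remains sold after a small change of fares.

For $S=\{p_1,\dots,p_M\}$, listed from slowest to fastest, define the breakpoints

$$\alpha_0=0,\qquad \alpha_k=\frac{\langle T,p_{k+1}-p_k\rangle}{G(p_k)-G(p_{k+1})}\quad(1\le k<M),\qquad \alpha_M=1 .$$

They are affine in $T_1$. The set $\Lambda(S)=\{T_1:\mathcal{SU}(T_1)=S\}$ is described by the affine inequalities

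$$\alpha_0<\alpha_1<\dots<\alpha_M, \tag{1}$$

$$\langle T+\alpha C,\,p-p_k\rangle\ge 0\qquad \text{for } p\in K,\ 1\le k\le M,\ \alpha\in\{\alpha_{k-1},\alpha_k\}. \tag{2}$$

**Definition 2.1** *The set $S$ is sellable if $\Lambda(S)\neq\emptyset$. The set $\Lambda(S)$ is a region if its interior is nonempty.*

Up to their boundaries, these are the full-dimensional regions of Marcotte et al. (2009). Their closures cover $\mathbb R^{A_1}$. On the closure of $\Lambda(S)$, only flights of $S$ are sold, and the flight and leg flows are

$$h_{p_k}=\int_{\alpha_{k-1}}^{\alpha_k}\psi(\alpha)\,d\alpha,\qquad x=\sum_k h_{p_k}\,p_k. \tag{3}$$

Hence $x$, its restriction $x_1=\pi x$ and the revenue $f(T_1)=\langle T_1,x_1(T_1)\rangle$ are continuous in $T_1$.

Let $V$ be the span of the vectors $\pi(p-p')$ for $p,p'\in K$. A fare change orthogonal to $V$ does not alter any comparison between flights.

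**Definition 2.2** *A region $\Lambda(S)$ is main if the vectors $\pi(p-p')$, for $p,p'\in S$, span $V$. The number of main regions is denoted by $\mu$.*

None of these notions depends on $\psi$. If $\psi$ is uniform and $z_k=\pi(p_k-p_{k+1})$, the Hessian of $f$ on a region is

$$-2\sum_{k=1}^{M-1}\frac{z_kz_k^t}{G(p_k)-G(p_{k+1})}.$$

The main regions are then those whose quadratic program is strictly concave along $V$.

## 3. Reduction to the main regions

Fix a fare vector $\bar T_1$ and write $\bar x_1=x_1(\bar T_1)$. Let $Z$ be the polyhedron of vectors $T_1$ that satisfy (2) for $S=\mathcal{SU}(\bar T_1)$, with the breakpoints frozen at their values at $\bar T_1$. Thus $Z$ consists of the fares that assign customers to flights as $\bar T_1$ does. Set

$$\phi(T_1)=\int_0^1\min_{p\in K}\langle T+\alpha C,p\rangle\,\psi(\alpha)\,d\alpha,\qquad g(T_1)=\phi(T_1)-\langle \bar x_1,T_1\rangle .$$

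**Lemma 3.1** *The function $g$ is concave, with gradient $x_1(T_1)-\bar x_1\in V$, and $Z$ is its set of maximizers. In particular, two fare vectors with the same $x_1$ induce the same assignment.*

**Proof.** Keeping each customer on the flight chosen at a given fare vector yields an affine majorant of the concave function $\phi$. It is exact at that vector and has slope $x_1$. So $x_1$ is a continuous selection of supergradients, and is therefore the gradient of $\phi$.

The majorant built at $\bar T_1$ is exact at $T_1$ if and only if almost every customer's flight remains optimal, that is, $T_1\in Z$. Hence $Z$ is the set of maximizers of $g$, which is also the set where $x_1=\bar x_1$. $\square$

**Theorem 3.1** *Under Assumption H₀:*

(i) *For every $\bar T_1$, some $T_1^*$ in the closure of a main region induces the same assignment. In particular, every sellable set is contained in the set $S$ of a main region.*

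(ii) *If some flight uses no leg of $A_1$, then $T_1^*$ can be chosen with $f(T_1^*)\ge f(\bar T_1)$, and $f$ attains its maximum in the closure of a main region.*

**Proof.**

(i) If $V=\{0\}$, every region is main, so assume otherwise. The normals of the inequalities defining $Z$ span $V$. Hence $Z=(Z\cap V)+V^\perp$, and $Z\cap V$ has a vertex. We show that *every* vertex $T_1^*$ lies in the closure of a main region.

Choose $y\in V$ with $\langle y,T_1-T_1^*\rangle>0$ for all other points $T_1$ of $Z\cap V$. By (3), on the closure of a region that is not main, $x_1$ stays in a proper affine subspace of $\bar x_1+V$. Choose $y_j\to y$ in $V$ so that $\bar x_1+y_j/j$ avoids these finitely many subspaces, and set

$$g_j(T_1)=g(T_1)-\langle y_j,T_1\rangle/j .$$

Fix a ball in $V$ centred at $T_1^*$. We claim that, for large $j$, $g_j<g_j(T_1^*)$ on its boundary. Otherwise there are boundary points $T_1^j$, for infinitely many $j$, with

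$$0\ \ge\ g(T_1^j)-g(T_1^*)\ \ge\ \langle y_j,T_1^j-T_1^*\rangle/j .$$

A limit point $T_1$ maximizes $g$, hence lies in $Z$, and satisfies $\langle y,T_1-T_1^*\rangle\le0$. This contradicts the choice of $y$.

The maximum of $g_j$ over the ball is therefore attained in its interior, where $x_1=\bar x_1+y_j/j$. Any region whose closure contains that point is main. Since the ball is arbitrary and the regions are finite in number, $T_1^*$ lies in the closure of a main region.

(ii) Now $\pi p\in V$ for every flight, so $f$ is invariant under translation by $V^\perp$. Comparison with the competing flight bounds what any customer pays to the leader, so $f$ is bounded above. On $Z$ it equals the linear function $\langle T_1,\bar x_1\rangle$, which therefore attains its maximum at a vertex of $Z\cap V$. We take this vertex as $T_1^*$.

Finally, the closure of a main region meets $V$ in a compact set, because the breakpoints stay in $[0,1]$ and their gradients span $V$. The continuous function $f$ attains its maximum on the union of these sets. $\square$

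If fares must be nonnegative, one maximizes instead over $Z\cap\mathbb R_+^{A_1}$. Take an optimal vertex, and transfer its zero-fare legs to $A_2$ at fare zero. The remaining fares form a vertex of the polyhedron $Z$ of the new model, so they lie in the closure of one of its main regions.

## 4. A volume bound

In this section and the next, we make a further assumption, which holds in the Montreal – Shanghai market.

**Assumption H₁** The legs of $A_2$ contain no cycle, orientation being ignored.

Choices depend only on the restriction of $\langle T,\cdot\rangle$ to the space of circulations, which is the direction space of $P$. Under H₁, the map $\pi$ is injective on that space, so the leader can realize every such restriction. The sellable sets, and those that define regions or main regions, are then the same as if all fares were free. **We therefore take $A_1=A$ in the proofs.** A region $\Lambda(S)$ is main exactly when $S$ affinely spans $P$. In that case $|S|\ge d+1$, and every leg carries flow.

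The faces of $P$ are obtained by setting some leg flows to zero. The *normalized volume* $\operatorname{Vol}(F)$ of a face is $(\dim F)!$ times its volume relative to the integer lattice of its affine hull. A point has normalized volume one. Let $v(F)$ be the fastest flight in $F$.

**Definition 4.1** *A greedy simplex is a set $\{v(F_0),\dots,v(F_d)\}$, where $F_0\subset\dots\subset F_d=P$ are faces with $\dim F_i=i$ and $v(F_i)\notin F_{i-1}$ for $i\geq1$.*

The flights $v(F_0),\dots,v(F_i)$ have decreasing durations and span $F_i$, so the simplex determines the chain.

The *greedy decomposition* of a flow repeatedly takes the fastest flight in the support of the remaining flow, and subtracts as large a multiple of it as possible. The next lemma is a standard property of pulling triangulations (Stanley 1980).

**Lemma 4.1** *There are $\operatorname{Vol}(P)$ greedy simplices. The flights in the greedy decomposition of any flow belong to a common greedy simplex.*

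**Proof.** A face $F$ of positive dimension is subdivided into pyramids with apex $v(F)$ over the facets that miss $v(F)$. Such a facet is given by an equation $x_a=0$, with $x_a=1$ at $v(F)$. The pyramid thus has lattice height one, and the same normalized volume as its base. Induction gives the count.

Given a nonnegative multiple of a point of $F_i$, subtract the largest feasible multiple, possibly zero, of $v(F_i)$. For $i\ge1$, the remainder is a multiple of a point in a face that misses $v(F_i)$, hence in a facet $F_{i-1}$ that misses it. For $i=0$, it is zero. Starting from $F_d=P$ and discarding zero multiples, we obtain the greedy decomposition. $\square$

**Theorem 4.1** *Under Assumptions H₀ and H₁, $\Lambda(\sigma)$ is a main region for every greedy simplex $\sigma$. Consequently,*

$$\mu\ \ge\ \operatorname{Vol}(P).$$

**Proof.** Write $v_i=v(F_i)$, and let $\alpha$ range for the moment over $(0,\infty)$. We construct nonempty bounded open sets $U_i$ of fares such that, when customers are confined to $F_i$, exactly $v_0,\dots,v_i$ are sold. Any open ball serves as $U_0$.

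Let $F_{i-1}=F_i\cap\{x_a=0\}$, so that $v_i$ uses leg $a$. Choose $\beta>0$ so large that, for $T\in U_{i-1}$ and $\alpha\ge\beta$, flights are ranked by duration alone. Obtain $U_i$ by adding a constant to the fare of $a$. Take this constant so large that, for $\alpha\le\beta$, every flight through $a$ costs more than every flight avoiding $a$.

For $\alpha\le\beta$, customers choose as they did in $F_{i-1}$, so they buy $v_0,\dots,v_{i-1}$. For $\alpha\ge\beta$, the best flight of $F_i$ avoiding $a$ is $v_{i-1}$, and the best one through $a$ is $v_i$. The latter wins for large $\alpha$. This completes the induction.

The breakpoints are bounded on $U_d$. Dividing all fares by a large constant moves them into $(0,1)$ and gives an open subset of $\Lambda(\sigma)$. Since $\sigma$ spans $P$, this region is main. $\square$

**Lemma 4.2** *Suppose that no sellable set has more than $d+1$ flights. Then the sellable sets are the nonempty subsets of the greedy simplices, and the flight flows are always the greedy decomposition of the leg flows.*

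**Proof.** Let $\sigma$ be a greedy simplex, and let $O$ be the open convex set of fares satisfying (1) for $\sigma$. By (2), the nonempty set $\Lambda(\sigma)$ is closed in $O$. It is also open: near any of its points, all of $\sigma$ remains sold, and no further flight can be. Hence $\Lambda(\sigma)=O$.

Since $\sigma$ is affinely independent, its $d$ interior breakpoints can be prescribed freely. By (3), every division of the demand among the flights of $\sigma$ occurs in the closure of $\Lambda(\sigma)$. In particular, all nonempty subsets of $\sigma$ are sellable.

Now take any $T$. By Lemma 4.1 and the above, some $T'$ realizes the greedy decomposition of $x(T)$. By Lemma 3.1, $T$ and $T'$ induce the same assignment. $\square$

## 5. The case of equality

We now determine when the greedy simplices account for all main regions. Two notions are needed, neither of which involves fares.

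**Definition 5.1** *Flights $p,p'$ with $G(p)\ge G(p')$ are compatible if $G(p[u,v])\ge G(p'[u,v])$ for all common nodes $u,v$, with $u$ before $v$. A set or multiset of flights is compatible if its members are pairwise compatible.*

Every sellable set is compatible. Indeed, if $p$ is chosen at $\alpha$ and $p'$ at $\alpha'>\alpha$, adding the optimality inequalities for their subpaths gives

$$(\alpha'-\alpha)\big(G(p[u,v])-G(p'[u,v])\big)\ge0.$$

**Definition 5.2** *A bridge consists of node-disjoint paths $X$ from $s$ to $v$ and $Y$ from $u$ to $t$, together with a path $R$ from $u$ to $v$ that has no interior node on $X$ or $Y$.*

- *An entry is a path $E$ from a node $z$ of $X$ to $u$, with no other node on $X$. It is fast if $G(E)+G(R)<G(X[z,v])$, and slow otherwise.*
- *An exit is a path $E$ from $v$ to a node $z$ of $Y$, with no other node on $Y$. It is fast if $G(R)+G(E)<G(Y[u,z])$, and slow otherwise.*

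*The bridge is twisted if it has a fast entry, a slow entry, a fast exit and a slow exit.*

**Theorem 5.1** *Under Assumptions H₀ and H₁, the following are equivalent.*

(i) *$\mu=\operatorname{Vol}(P)$.*

(ii) *No sellable set has more than $d+1$ flights.*

(iii) *Any two choices of fares and of densities satisfying H₀ that give the same leg flows also give the same flight flows.*

(iv) *The sellable sets are exactly the nonempty compatible sets.*

(v) *There is no twisted bridge.*

*When they hold, the flight flows are the greedy decomposition of the leg flows.*

The proof rests on three lemmas.

**Lemma 5.1** *If there is a twisted bridge, some three flights of a greedy simplex form a set that is not sellable.*

**Proof.** Extend each entry backwards along $X$ to a path $I$ from $s$ to $u$. Extend each exit along $Y$ to a path $J$ from $v$ to $t$. Let $I^-,J^-$ be the fastest such paths and $I^+,J^+$ the slowest. The bridge being twisted,

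$$G(I^-R)<G(X)<G(I^+R),\qquad G(RJ^-)<G(Y)<G(RJ^+). \tag{4}$$

In a topological order, entries end at $u$, and exits begin at the later node $v$. It follows that every flight in the union of the bridge, its entries and its exits has one of the forms $IRJ$, $IY$ or $XJ$. Only the first form uses the first leg of $R$. By (4), the fastest of these flights is $r^-=I^-RJ^-$ and the slowest is $r^+=I^+RJ^+$.

Consider the flow

$$I^+Y+XJ^++r^-\;=\;r^++I^-Y+XJ^-. \tag{5}$$

The greedy rule first removes one unit of $r^-$, which exhausts the first leg of $R$. The only flights left in the support are $I^+Y$ and $XJ^+$. By Lemma 4.1, the three flights on the left of (5) belong to a greedy simplex.

Suppose that some fares sell exactly these three. Let $p$ be the slower of $I^+Y$ and $XJ^+$, and $p'$ the other. Then $p$ is optimal at $\alpha=0$, while $p'$ and $r^-$ are both optimal at a breakpoint $\beta>0$. Compare $p$ with $r^+$ at $0$, and compare $p',r^-$ with $I^-Y,XJ^-$ at $\beta$. When the three inequalities are added, the fares cancel by (5), leaving

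$$G(p')+G(r^-)\le G(I^-Y)+G(XJ^-).$$

By (5) again, this means $G(r^+)\le G(p)$, which contradicts (4). $\square$

**Lemma 5.2** *If there is no twisted bridge, then among any three compatible flights, one is the fastest flight in their union.*

**Proof.** The analogous statement for two compatible flights is immediate, because the faster one is at least as fast between any two consecutive common nodes.

Let $o$ be a slowest member of the triple, and $r$ the fastest flight in the union. If $r$ uses only legs of the other two members, we are done. Otherwise $r$ uses a leg that belongs to $o$ alone. Extend this leg along $o$, in both directions, as far as the nearest nodes lying on another member. The resulting path $o[u,v]$ has no interior node on the other members, so $r$ contains it.

If $u$ and $v$ lay on the same other member, compatibility would provide a faster replacement for $o[u,v]$ in $r$. Hence the other members can be named $p,p'$ so that $u$ is on $p$ but not $p'$, and $v$ is on $p'$ but not $p$. We derive a contradiction by exhibiting a twisted bridge.

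**Case 1.** The paths $p'[s,v]$ and $p[u,t]$ have no common node.

Then $X=p'[s,v]$, $R=o[u,v]$ and $Y=p[u,t]$ form a bridge. A flight containing $R$ determines an entry, from its last node on $X$ before $u$, and an exit, to its first node on $Y$ after $v$. Those of $r$ are fast, since $r$ is fastest in the union. Those of $o$ are slow, by compatibility with $p'$ and $p$.

**Case 2.** These two paths have a common node.

Reversing all legs exchanges the roles of $p$ and $p'$, and of entries and exits. We may thus assume that $p'$ is faster than $p$. Let $c$ be the last common node of $p'[s,v]$ and $p[u,t]$. It lies strictly between $u$ and $v$. Since $r$ is fastest,

$$G(o[u,v])<G(p[u,c])+G(p'[c,v]). \tag{6}$$

Take $X=o[s,v]$, $R=p'[c,v]$ and $Y=p[c,t]$. The nodes of $o[s,u]$ precede $c$, the interior of $o[u,v]$ avoids $p$ and $p'$, and $v$ is not on $p$. Together with the choice of $c$, this shows that we have a bridge.

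The entry and exit determined by $p'$ are fast, by compatibility with $o$ and $p$. The entry $p[u,c]$ is slow, by (6). Finally, let $z$ be the first node of $o$ after $v$ that lies on $Y$. By (6) and compatibility,

$$G(p[u,c])+G(R)+G(o[v,z])>G(o[u,z])\ge G(p[u,c])+G(p[c,z]).$$

Thus $o[v,z]$ is a slow exit. $\square$

The passage from three flights to any number uses a sorting argument familiar from toric ideals (Sturmfels 1996). It relies on the lemma of Newman (1942): if a rewriting process always terminates, and any two single steps from the same object can be continued to a common result, then each object has a unique terminal form.

**Lemma 5.3** *If there is no twisted bridge, two compatible multisets of flights with the same sum are equal. In particular, compatible sets are linearly independent.*

**Proof.** An *exchange* replaces two members of a multiset by two flights with the same sum. To *sort* an incompatible pair is to exchange it for the slowest and fastest flights of its union. These form the only compatible pair with that sum. Sorting strictly increases the sum of squared durations, so it terminates, and the terminal multisets are the compatible ones.

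By Lemma 5.2, a compatible triple is determined by its sum: one member is the fastest flight in the support, and the other two form a compatible pair. Two sorting steps on disjoint pairs commute. Two steps on overlapping pairs involve three members, and lead to the same result once these three are fully sorted. By Newman's lemma, every multiset has a unique terminal form. An exchange does not alter it, since pairs with equal sums sort to the same pair.

It remains to link two multisets with the same sum by exchanges. Take a member $r$ of the second, and a member $p$ of the first that shares a longest initial segment with $r$. If $p\ne r$, the next leg of $r$ belongs to another member $p'$ of the first multiset. Swapping the final parts of $p$ and $p'$ at the tail of that leg lengthens the common segment. Eventually $r$ belongs to both multisets. We remove it and proceed by induction.

Finally, a linear dependence among compatible flights can be taken with integer coefficients. Its positive and negative parts would be distinct compatible multisets with the same sum. $\square$

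**Proof of Theorem 5.1.**

- (i) ⇒ (ii). By Lemma 4.1 and Theorem 4.1, all main regions come from greedy simplices. By Theorem 3.1(i), every sellable set is contained in one of them.

- (ii) ⇒ (i), (iii) and the final assertion. These follow from Lemma 4.2, whose hypothesis does not involve $\psi$.

- (iii) ⇒ (ii). A sellable set with more than $d+1$ flights is affinely dependent. Two different positive share vectors on it therefore give the same leg flows. Both occur at the same fares, for densities that are constant between consecutive breakpoints.

- (ii) ⇒ (v). Combine Lemmas 4.2 and 5.1.

- (v) ⇒ (ii). Sellable sets are compatible, hence independent by Lemma 5.3.

- (iv) ⇒ (v). A greedy simplex is sellable, so its subsets are compatible. Apply Lemma 5.1.

- (v) ⇒ (iv). Let $S$ be nonempty and compatible. The greedy decomposition of $\sum_{p\in S}p$ has integer weights and is supported in a greedy simplex, so it is a compatible multiset. By Lemma 5.3 it equals $S$. Since (ii) holds, $S$ is sellable by Lemma 4.2. $\square$

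The following corollaries are stated under H₀ and H₁. The *complete network* has nodes $1,\dots,n$, with $s=1$, $t=n$ and one leg $(i,j)$ for each $i<j$.

**Corollary 5.1** *For every network, the minimum of $\mu$ over all durations is $\operatorname{Vol}(P)$. For the complete network on $n\ge4$ nodes, it equals*

$$\prod_{i=1}^{n-3}\frac1{i+1}\binom{2i}{i}. \tag{7}$$

**Proof.** Number the legs so that their tails are in topological order, and give the $i$th leg duration $2^{-i}$. Of two paths leaving a node by different legs, the one with the lower-numbered first leg is then slower. The exits of any bridge are thus all fast or all slow, and Theorem 5.1 applies. Formula (7) for the volume is the theorem of Zeilberger (1999); see Mészáros, Morales and Striker (2019) for its flow formulation. $\square$

For instance, the complete network on ten nodes has 256 flights and at least 332 972 640 main regions.

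**Corollary 5.2** *The number $\mu$ is independent of the durations if and only if no bridge has both two entries and two exits. This holds for series-parallel networks. If every intermediate node has at least two incoming and two outgoing legs, it holds only for them.*

**Proof.** A twisted bridge has two entries and two exits, which proves sufficiency. Conversely, two distinct entries each contain a leg absent from the other, and the same is true of two exits. Give these legs durations $1$ and $-1$ in each pair, give all other legs duration zero, and perturb so that H₀ holds. The bridge becomes twisted, so $\mu$ exceeds its minimum.

A bridge with one entry and one exit contains a subdivision of the Wheatstone network, and every such subdivision extends to a bridge. A two-terminal acyclic network contains no such subdivision exactly when it is series-parallel (Duffin 1965, Valdes, Tarjan and Lawler 1982). Finally, every leg into $u$ extends backwards to an entry, and every leg out of $v$ extends to an exit. Under the degree condition, every bridge therefore has two of each. $\square$

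**Corollary 5.3** *Suppose that there is no twisted bridge, and let $N_k$ be the number of sellable sets of $k$ flights. For every $j\geq1$, the number of nonnegative integer flows of value $j$ is*

$$\sum_{k\ge1}N_k\binom{j-1}{k-1}.$$

*In particular, the numbers $N_k$ are the same for all durations without a twisted bridge.*

**Proof.** Each such flow is the sum of exactly one compatible multiset of $j$ flights. By Theorem 5.1(iv), the possible supports are the sellable sets. A set of $k$ flights is the support of $\binom{j-1}{k-1}$ multisets of size $j$. $\square$

## 6. The worst case

In this section, networks have no parallel legs, and H₁ is assumed only where stated. We write $n=|N|$ and $q=|A_1|\ge1$.

**Theorem 6.1** *Under Assumption H₀:*

(i) *There are at most $2^{O(q\log^2n)}$ regions.*

(ii) *For large $n$ and $q\le n^2/32$, some instance with at most $n$ nodes and $q$ priced legs has $2^{\Omega(q\log^2 n)}$ main regions.*

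(iii) *On the complete network, under H₁, the minimum of $\mu$ over all durations is $2^{\Theta(n^2)}$ and its maximum is $2^{\Theta(n^2\log^2n)}$.*

**Proof.**

(i) Let $\tau(T_1,\alpha)$ be the shortest path tree from $s$ that enters each node by its lowest-numbered optimal leg. We first count lists of $2q$ trees, and then show that such a list, with little extra information, identifies a region.

**Step 1.** As $(T_1,\beta_1,\dots,\beta_{2q})$ ranges over $\mathbb R^{3q}$, the list $(\tau(T_1,\beta_i))_{i\le 2q}$ takes $n^{O(q\log n)}$ values.

This is a stagewise count of sign patterns in the manner of Bartlett, Maiorov and Meir (1998), and we claim no novelty for it. Shortest paths with several parameters have also been counted by Chillara, Gajjar and Raja.

Let $\delta^i_j(u,v)$ be the least cost, at VOT $\beta_i$, of a path from $u$ to $v$ with at most $2^j$ legs. For $j=0$, its finite values are affine in the $3q$ variables. Moreover,

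$$\delta^i_{j+1}(u,v)=\min_w\{\delta^i_j(u,w)+\delta^i_j(w,v)\}.$$

On a set where all finite $\delta^i_j$ are affine, these minima are decided by the signs of $H\le2qn^4$ affine functions. There are at most $(2H+1)^{3q}=n^{O(q)}$ sign patterns, since $q\le n^2$. After $\lceil\log_2n\rceil$ such subdivisions, all distances are affine on each part. One more subdivision determines the trees.

**Step 2.** For a spanning tree $\tau$ directed from $s$ and a leg $a$, let $\rho_{\tau,a}(T_1,\alpha)$ be the reduced cost of $a$ with respect to $\tau$. Its coefficient in $\alpha$ is constant. If this coefficient is nonzero, the root in $\alpha$ is an affine function of $T_1$. Call these roots, and the constants $0$ and $1$, the *thresholds* of $\tau$.

A *test* for a pair $(\tau,\tau')$ is a function $\gamma-\gamma'$ or $\rho_{\tau,a}(T_1,\gamma(T_1))$, where $\gamma,\gamma'$ are thresholds of either tree. Tests are affine in $T_1$, and each pair has $n^{O(1)}$ of them.

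In each region $\Lambda(S)$, choose a point $\bar T_1$ at which no nonconstant test vanishes. Cut $[0,1]$ at every VOT where the distance from $s$ to some node has a kink. On the resulting open intervals, the trees $\tau(\bar T_1,\alpha)$ are constant, say $\tau_1,\dots,\tau_L$. At the $l$th cut, $\tau_l$ ceases to be optimal, so this cut equals $\gamma_l(\bar T_1)$ for a threshold $\gamma_l$ of $\tau_l$. With $\gamma_0=0$ and $\gamma_L=1$, consider the tests

$$\gamma_l-\gamma_{l-1},\qquad \rho_{\tau_l,a}(\cdot,\gamma_{l-1}),\qquad \rho_{\tau_l,a}(\cdot,\gamma_l)\qquad(1\le l\le L,\ a\in A). \tag{8}$$

All are nonnegative at $\bar T_1$. The differences, and all nonconstant tests, are positive there. Wherever the nonconstant ones are positive, each $\tau_l$ is optimal on the nondegenerate interval $[\gamma_{l-1},\gamma_l]$, so the fare vector belongs to $\Lambda(S)$.

Choose $\varepsilon>0$ below all these positive values, for all regions at once. The polyhedron where the nonconstant tests (8) are at least $\varepsilon$ is a nonempty subset of $\Lambda(S)$. One of its minimal faces is an affine subspace, defined by setting at most $q$ tests equal to $\varepsilon$. Since regions are disjoint, these tests identify $\Lambda(S)$.

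They involve at most $2q$ trees, all obtained at the same fare vector $\bar T_1$. By Step 1, there are at most $n^{O(q\log n)}\,n^{O(q)}$ possibilities.

(ii) Carstensen (1983) constructed acyclic networks on $\nu$ nodes, with leg costs affine in one parameter, whose shortest path cost has $\nu^{\Omega(\log\nu)}$ pieces (see Gajjar and Radhakrishnan 2019, Theorem 1). Take $\nu=\lfloor n/2\rfloor$, change the parameter affinely so that all pieces meet $(0,1)$, and give all legs to the competition. Perturb the durations slightly to make them linearly independent over the rationals, and keep this property whenever legs are added. The market then has $L=2^{\Omega(\log^2n)}$ segments.

From the destination $w$ of this network, add $q+1$ routes to a new destination $t$. One is a direct leg of the competition. The others have the form $w\to u_i\to v_j\to t$, with distinct middle legs, which make up $A_1$. This takes at most $2\lceil\sqrt q\rceil+1$ new nodes, so there are at most $n$ in all.

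Customers choose the two parts of their trip independently, and the leader can place the $q$ breakpoints of the second part at any increasing values. Place them inside $q$ distinct segments of the first part. Each selection of segments gives a different set of sold flights, on an open set of fares. All $q+1$ routes are used, so the region is main. Hence

$$\mu\ge\binom Lq\ge(L/q)^q=2^{\Omega(q\log^2n)}.$$

(iii) The minimum follows from (7), and the upper bound on the maximum from (i). For the lower bound, embed the network of (ii), with $q=\lfloor n^2/32\rfloor$, in the complete network. Under H₁ all fares may be regarded as free. Making the other legs expensive shows that the $\binom Lq$ sets above remain sellable. By Theorem 3.1(i), each is contained in the set $S$ of a main region.

Each of these sets is a maximal chain in the $L\times(q+1)$ grid of pairs (first part, second part), ordered by duration in each coordinate. Compatibility at $w$ forces the intersection of any sellable set with this grid to be a chain. Thus no $S$ contains two of them. $\square$

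## 7. Two examples

**The Montreal – Shanghai market.** The legs of the competition form a tree and the network is series-parallel. The polytope $P$ is a triangle of normalized volume one, so there is exactly one main region. Its greedy simplex has seven nonempty subsets, which give the seven regions listed by Marcotte et al. (2009).

For a uniform VOT on $[0,90]$, those authors find optimal fares with $T_{MV}+T_{VS}=1470$, at which only the first and third flights are sold. The breakpoint is $25/3$, and the polyhedron $Z$ of Section 3 is the half-line

$$T_{MV}+T_{VS}=1470,\qquad T_{MV}\ge 2050/3 .$$

Its vertex $(2050/3,\,2360/3)\approx(683,787)$ is the solution they obtain in the main region. The agreement between the two optimal revenues is thus an instance of Theorem 3.1.

**A twisted bridge.** Consider the following seven legs, with maximal VOT 20 and with $A_2$ containing no cycle.

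| Leg | $s\to u$ | $s\to u$ | $s\to v$ | $u\to v$ | $u\to t$ | $v\to t$ | $v\to t$ |
|---|---|---|---|---|---|---|---|
| Duration | 1 | 7 | 5 | 1 | 3 | 1 | 3 |
| Fare | 60 | 0 | 16 | 1 | 4 | 20 | 0 |

The bridge with $R=(u,v)$ is twisted, since $1+1<5<7+1$ and $1+1<3<1+3$. At these fares, the flights of durations $11,10,8,6,4,3$ are sold, with breakpoints $3,6,10,14,17$. Six flights carry flow although $d+1=5$. The flights of durations $10,8,3$ together use the same legs as those of durations $11,6,4$, so passenger counts on the legs do not reveal the flight flows unless the density is known.

## 8. Conclusion

For one market on an acyclic network, with unrestricted fares and a competing flight, the pricing problem can be confined to the closures of the main regions. When the legs of the competition contain no cycle, there are at least $\operatorname{Vol}(P)$ such regions. The absence of twisted bridges characterizes equality, and then gives a description of all sellable sets by a pairwise rule.

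These counts measure the size of the region-by-region method. They are not lower bounds for other algorithms, and we have not shown that local ascent from an arbitrary main region reaches a global optimum. It remains open whether an exact formula exists for several interacting markets, or when the competition's legs contain cycles.

## References

- Aguirre, J.M., A.J. Kleywegt, R.D.C. Monteiro. 2026. Bicriteria traffic assignment. arXiv:2611.32682.
- Bartlett, P.L., V. Maiorov, R. Meir. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* **10** 2159–2173.
- Berggren, J., B. Braun, A. Cornejo, J.F. McElroy, C. Napier, Z. Peterson, W. Rizer, K. Serhiyenko, M. Yip. 2026. Locally anti-blocking g-polytopes for flow polytopes. arXiv:2605.27007.
- Billera, L.J., B. Sturmfels. 1992. Fiber polytopes. *Annals of Mathematics* **135** 527–549.
- Bui, Q.M., M. Carvalho, J. Neto. 2024. Asymmetry in the complexity of the multi-commodity network pricing problem. *Mathematical Programming* **208**.
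- Carstensen, P.J. 1983. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.
- Chillara, Gajjar, Raja. Work on shortest paths with several parameters, as reported in *Polyhedral structures for parametric linear programs*, arXiv:2612.23316, Section 7.
- Correa, J., T. Harks, V.J.C. Kreuzen, J. Matuschke. 2017. Fare evasion in transit networks. *Operations Research* **65** 165–183.
- Danilov, V.I., A.V. Karzanov, G.A. Koshevoy. 2012. Coherent fans in the space of flows in framed graphs. *Proceedings of FPSAC 2012* 481–490.
- Dial, R.B. 1979. A model and algorithm for multicriteria route-mode choice. *Transportation Research B* **13** 311–316.
- Duffin, R.J. 1965. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications* **10** 303–318.
- Gajjar, K., J. Radhakrishnan. 2019. Parametric shortest paths in planar graphs. arXiv:1811.05115.
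- Gusfield, D. 1980. *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. thesis, University of California, Berkeley.
- Labbé, M., P. Marcotte, G. Savard. 1998. A bilevel model of taxation and its application to optimal highway pricing. *Management Science* **44**(12).
- Leurent, F. 1993. Cost versus time equilibrium over a network. *European Journal of Operational Research* **71** 205–221.
- Marcotte, P., G. Savard, D. Zhu. 2009. Mathematical structure of a bilevel strategic pricing model. *European Journal of Operational Research* **193** 552–566.
- Mészáros, K., A.H. Morales, J. Striker. 2019. On flow polytopes, order polytopes, and certain faces of the alternating sign matrix polytope. *Discrete and Computational Geometry* **62** 128–163.
- Newman, M.H.A. 1942. On theories with a combinatorial definition of "equivalence". *Annals of Mathematics* **43** 223–243.
- Stanley, R.P. 1980. Decompositions of rational convex polytopes. *Annals of Discrete Mathematics* **6** 333–342.
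- Sturmfels, B. 1996. *Gröbner Bases and Convex Polytopes*. American Mathematical Society, Providence, RI.
- Valdes, J., R.E. Tarjan, E.L. Lawler. 1982. The recognition of series parallel digraphs. *SIAM Journal on Computing* **11** 298–313.
- Zeilberger, D. 1999. Proof of a conjecture of Chan, Robbins, and Yuen. *Electronic Transactions on Numerical Analysis* **9** 147–148.
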